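# How Much Does a Bottleneck Accelerate an Infinitely Wide Nonlinear Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Littwin et al. (2021) observed that a finite bottleneck speeds up the training of an otherwise infinitely wide network, and explained the effect for linear networks. We show that in nonlinear networks the speedup can exceed any fixed power. On inputs of amplitude $\varepsilon$, a smooth network without a bottleneck needs time at least of order $\varepsilon^{-2k}$ to improve on polynomial regression of degree $k-1$. With a bottleneck of one neuron, almost every dataset of $N$ points in $\mathbb R^p$ is fitted to loss $O(p/N)$ by time $\varepsilon^{-5/2}$, whatever degree the labels require. We also prove a lower bound of order $\varepsilon^{-2+1/k}$ for all labels and every bottleneck width $d$. For scalar inputs this bound is attained: the time is asymptotic to an explicit constant times $(\sqrt d/\varepsilon)^{2-1/k}$.

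## 1 Introduction

In the kernel regime an infinitely wide network trains as a linear model, at a speed set by the spectrum of its neural tangent kernel (NTK) (Jacot et al., 2018). Littwin et al. (2021) kept one hidden layer finite and derived the limiting dynamics, in which the features of that layer move. In their experiments these networks trained much faster than fully infinite ones. For linear activations they reduced the model to a two-layer linear network, where acceleration is well studied (Saxe et al., 2014; Arora et al., 2018; Bordelon et al., 2025). For nonlinear activations the explanation remained an analogy.

We ask how large the acceleration is in the nonlinear model. To measure it, we fix a dataset and multiply its inputs by a small number $\varepsilon$. This is the flat limit of kernel methods, in which polynomials of degree $k$ correspond to eigenvalues of order $\varepsilon^{2k}$ (Barthelmé and Usevich, 2021). The exponent of the kernel training time therefore grows without bound with the complexity of the labels.

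A bottleneck removes this growth. In fitting one degree, the network enlarges the data inside the bottleneck, and the next degree is then learned from the enlarged data. We prove three results.

- **A speed limit** (Theorem 1). For any labels and any bottleneck width, improving on degree $k-1$ takes time at least $c\,\varepsilon^{-2+1/k}$.
- **A bound independent of the degree** (Theorem 2). A one-neuron bottleneck nearly interpolates almost every dataset, in any input dimension, by time $\varepsilon^{-5/2}$.
- **Exact times** (Theorem 3). For scalar inputs we find the time of every drop of the loss, including its dependence on the bottleneck width.

The closest earlier work is that of Berthier et al. (2023). They used matched asymptotics to predict the time scales of a two-layer mean-field network on Gaussian single-index data, when one layer learns much faster than the other. After a change of time unit their exponents are those of Theorem 3, so these exponents are not new. Gerbelot and Mourrat (2026) proved the constant and linear stages in that model and analyzed the onset of the quadratic stage. Li and Ruan (2025) study gradient flow on a linear map composed with a kernel predictor, with the predictor optimized out under a ridge penalty. Here both parts are trained together without a penalty, all degrees are covered, and Theorems 1 and 2 assume no Gaussian or single-index structure.

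## 2 Bottleneck Networks on Small Inputs

**Setup.** The network is $\mathcal F=f\circ g$. The encoder $g:\mathbb R^p\to\mathbb R^d$ and the decoder $f:\mathbb R^d\to\mathbb R$ are infinitely wide and independently initialized. As in Littwin et al. (2021), the decoder has one hidden layer, with activation $\phi$. We assume the following throughout.

- The activation $\phi$ is smooth, each derivative of positive order is bounded, and $\phi^{(j)}(0)\ne0$ for all $j\ge0$. Examples are $\sin(x+\pi/4)$, and $\mathrm{softplus}(x+b)$ for all but countably many $b$.
- The encoder's NTK $\Theta$ and initial function $g_0$ are smooth and odd in each argument, and $\partial_\xi\partial_{\xi'}\Theta(0,0)=\kappa I$ with $\kappa>0$. This holds for a bias-free tanh MLP of any depth.

The training set is $\{(\varepsilon z_i,y_i)\}_{i=1}^N$ with $N\ge2$. We keep $z_i$, $y_i$ and $d$ fixed and let $\varepsilon\to0$.

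**Notations.** We write $\hat{\mathbb E}$ for the average over samples, $\langle u,v\rangle=\hat{\mathbb E}[uv]$ for functions of the sample, and $\|\cdot\|$ for the associated norm. Tensors carry the Frobenius inner product. The residual is $\chi_i=\mathcal F_i-y_i$ and the loss is $L=\frac12\|\chi\|^2$.

Let $P_k$ be the orthogonal projection onto polynomials in $z$ of degree at most $k$, and put $\ell_k=\frac12\|y-P_ky\|^2$. The inputs *determine degree $k$* if no nonzero such polynomial vanishes on all of them. We use the scales
$$\eta=\varepsilon\sqrt{\kappa/d},\qquad \rho_k=\eta^{-k/(k+1)},\qquad \sigma_k=\eta\rho_k,\qquad T_k=\eta^{-2+1/k}.$$
They satisfy $\rho_k\sigma_k^k=1$ and $T_{k+1}=1/(\eta\sigma_k^k)=\rho_k^2/\sigma_k$. Constants, including those in $O(\cdot)$ and $\lesssim$, may depend on the data, the architecture and the initial functions. They never depend on $\eta$ or on time.

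### 2.1 Preliminaries

**Training.** We regard the decoder as a function of $x=g/\sqrt d$. The limiting gradient flow of Littwin et al. (2021), which we take as our model, is
$$\dot x_i=-\frac1d\,\hat{\mathbb E}_l\big[\Theta(\varepsilon z_i,\varepsilon z_l)\chi_l\nabla f(x_l)\big],\qquad \dot f(x)=-\hat{\mathbb E}_l\big[\mathcal K(x,x_l)\chi_l\big].\tag{1}$$
Here, with $u\sim\mathcal N(0,I_d)$,
$$\mathcal K(x,x')=\mathbb E[\phi(u\cdot x)\phi(u\cdot x')]+(x\cdot x')\,\mathbb E[\phi'(u\cdot x)\phi'(u\cdot x')].$$
The initial decoder $f_0$ is the smooth centered Gaussian process whose covariance is the first term.

**The kernel baseline.** The following standard consequence of the flat limit applies to the NTK of a smooth network without a bottleneck. It also applies to the linearization of (1) at initialization.

**Proposition 1.** *Run kernel gradient flow with a fixed smooth kernel and a continuous initial function. If $k\ge1$ and $t=o(\varepsilon^{-2k})$, then $L(t)\ge\ell_{k-1}-o(1)$.*

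## 3 Dynamics in Tensor Coordinates

The key observation is that near the origin the decoder behaves like a polynomial whose coefficient tensors are trained in the Frobenius metric. The Hermite expansion of the two terms of $\mathcal K$ gives
$$\mathcal K(x,x')=\sum_{j\ge0}\lambda_j(x)\lambda_j(x')(x\cdot x')^j,\qquad \lambda_j(x)=\sqrt{\tfrac{j+1}{j!}}\;\mathbb E\,\phi^{(j)}(u\cdot x).$$
Each $\lambda_j(x)$ is smooth and even, and $\lambda_j:=\lambda_j(0)\neq0$. Thus $\Phi(x)=(\lambda_j(x)x^{\otimes j})_{j\ge0}$ is a feature map, and $f=f_0+\langle H,\Phi\rangle$ with $H(0)=0$. The map $\Phi$ is smooth because $\mathcal K$ is.

Choose symmetric tensors $B_j(0)$ recursively so that $\sum_j\lambda_j(x)\langle B_j(0),x^{\otimes j}\rangle$ has the same formal Taylor series as $f_0$. Put $B_j=B_j(0)+H_j$.

The canonical feature map $\Psi$ of $\Theta$ is smooth and odd. We identify $\mathbb R^p$ with a subspace of its feature space through the isometry $D\Psi(0)/\sqrt\kappa$. Then $\psi_i:=\Psi(\varepsilon z_i)/(\varepsilon\sqrt\kappa)=z_i+O(\eta^2)$. We can write $x_i=\eta\Gamma\psi_i+O(\eta^3)$, where $\Gamma$ is a trained linear map and the error is constant in time. Let $A$ be the part of $\Gamma$ acting on $\mathbb R^p$. Initially $\Gamma=A=Dg_0(0)/\sqrt\kappa$.

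Equation (1) is the gradient flow of $L$ in the Hilbert space variable $\theta=(\Gamma,H)$. Put
$$V=|\dot\theta|,\qquad \rho(t)=1+\max_{t'\le t}|\theta(t')|,\qquad \sigma=\eta\rho,\qquad s=\max_i|x_i|\lesssim\sigma .$$
Then $\dot L=-V^2$, so the flow exists for all time and $\chi=O(1)$. Every derivative of $f$ is $O(\rho)$ on the unit ball. For each $k$, Taylor's theorem gives on that ball
$$f(x)=\sum_{j\le k}\lambda_j(x)\langle B_j,x^{\otimes j}\rangle+r(x),\qquad |r(x)|+|x||\nabla r(x)|\lesssim\rho|x|^{k+1}.\tag2$$
While $\sigma$ is small,
$$\begin{gathered}x_i=\eta Az_i+O(\eta^3\rho),\qquad \dot A=-\eta\,\hat{\mathbb E}[\chi\nabla f(x)z^\top]+O(\eta^3\rho),\\ \dot B_j=-\hat{\mathbb E}[\chi\lambda_j(x)x^{\otimes j}],\qquad |\dot\Gamma-\dot A|\lesssim\eta^3\rho,\qquad |\dot H_{>k}|\lesssim s^{k+1}.\end{gathered}\tag3$$
In (2) and (3), $\rho$ may be replaced by the current value of $1+|\theta|$.

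Let $B_j[e]$ be the contraction of $B_j$ with $e\in\mathbb R^d$. For a given $k$, define a symmetric matrix $D$ by
$$e^\top De=|A^\top e|^2-\sum_{j=1}^k j\,|B_j[e]|^2 .$$
This is a nonlinear version of the conserved imbalance between layers (Arora et al., 2018; Du et al., 2018). It is only approximately conserved.

**Lemma 1 (Balance across the bottleneck).** *Suppose the inputs determine degree $k\ge1$. There is $c>0$ such that, for small $\eta$ and $t\le cT_{k+1}$:*

*(a) $\rho\lesssim\rho_k$, and also $\rho\lesssim\rho_{k-1}+\max_{t'\le t}|B_k(t')|$.*

*(b) The polynomials $G_j(z)=\lambda_j\eta^j\langle B_j,(Az)^{\otimes j}\rangle$, $j\le k$, have bounded coefficients, and $\mathcal F_i=\sum_{j\le k}G_j(z_i)+O(\sigma^2+\rho\sigma^{k+1})$.*

*(c) $|D|\lesssim1+(t/T_{k+1})\rho^2$.*

Part (a) is a quantitative form of the principle that balanced factorizations have minimal norm (Kempf and Ness, 1979). The lemma gives a limit on acceleration that holds for all labels.

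**Theorem 1 (Speed limit).** *Let $p$, $d$ and the labels be arbitrary. Let $k\ge2$ and suppose the inputs determine degree $k-1$. There are $c,C>0$ such that, for small $\varepsilon$,*
$$L(t)\ge\ell_{k-1}-C\varepsilon^{1/k}\qquad\text{for all }t\le c\,\varepsilon^{-2+1/k}.$$

## 4 Implicit Acceleration by Bottlenecks in Nonlinear Networks

The first escape is the one that the linear analogy explains. It is the exponential instability described by Saxe et al. (2014).

**Lemma 2 (The linear phase).** *Let $p$ and $d$ be arbitrary, and suppose $m=\hat{\mathbb E}[(y-\hat{\mathbb E}y)z]\ne0$. Put $\mu=|\lambda_1||m|$ and $t_\delta=\log(\delta/\eta)/(2\mu\eta)$. Almost surely there are $c,C>0$ such that, for each small $\delta>0$ and all sufficiently small $\eta$,*
$$\rho(t_\delta)\le\rho_1,\qquad \ell_0-C\delta\le L(t_\delta)\le\ell_0-c\delta .$$

Our main result follows the flow from this point until it has fitted nearly the whole dataset.

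**Theorem 2 (A training time independent of the degree).** *Let $d=1$, and let $p$ and $N$ be arbitrary. For Lebesgue-almost every dataset $(z_i,y_i)_{i\le N}$, almost surely over the initialization,*
$$\limsup_{\varepsilon\to0}L(\varepsilon^{-5/2})\le\ell_*:=\frac{(p-1)\Delta^2}{4N},\qquad \Delta=\max_iy_i-\min_iy_i .$$

The term $\ell_*$ allows for at most $2(p-1)$ samples whose features collide in the bottleneck.

For an example, draw the inputs independently from a density, and draw the labels independently and uniformly from $[-1,1]$. Fix any $k\ge2$. For large $N$, with high probability $\ell_{k-1}$ is close to $1/6$, while $\ell_*\le(p-1)/N$. The time to reach loss $1/10$ is then at least $c\,\varepsilon^{-2k}$ without a bottleneck. With a one-neuron bottleneck it lies between $c\,\varepsilon^{-2+1/k}$ and $\varepsilon^{-5/2}$. Hence no fixed power of the bottleneck training time bounds the kernel training time.

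This is not a change of learning rate. Until the loss levels in our theorems are reached, the proofs give $\sigma\to0$. Every entry of the tangent kernel on the data therefore tends to $\phi(0)^2$, as it does without a bottleneck. The largest eigenvalue is asymptotically unchanged.

For scalar inputs we can identify the whole loss curve. Let $\pi_j$ be the monic orthogonal polynomials of the inputs, and put $m_j=\langle y,\pi_j\rangle$.

**Theorem 3 (Exact times).** *Let $p=1$, let $d$ be arbitrary, and let the inputs be distinct. Suppose $1\le k\le N-1$ and $m_1,\dots,m_k\neq0$. For $\ell\in(\ell_k,\ell_{k-1})$, let $t(\ell)$ be the first time at which $L\le\ell$. Almost surely, as $\varepsilon\to0$,*
$$t(\ell)\sim\frac{\log(1/\eta)}{2|\lambda_1m_1|\,\eta}\quad(k=1),\qquad\qquad t(\ell)\sim\tau_k\Big(\frac{d}{\kappa\varepsilon^2}\Big)^{1-\frac1{2k}}\quad(k\ge2),$$
*where*
$$\tau_k=\frac{\mathrm{Beta}\big(\frac{k-1}{2k},\frac32\big)}{2\sqrt k\,|\lambda_km_k|}\left(\frac{|\lambda_{k-1}|\,\|\pi_{k-1}\|^2}{\sqrt{k-1}\,|m_{k-1}|}\right)^{\frac{k-1}{k}}.$$

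The exponent in Theorem 1 is therefore sharp. Although the flow is random, these times are deterministic to leading order. They increase with $d$, which agrees qualitatively with the finding of Littwin et al. (2021) that narrower bottlenecks train faster. Those experiments use ReLU activations and lie outside our assumptions.

## 5 Conclusion

On small inputs, a bottleneck replaces an unbounded training exponent by a bounded one. For scalar inputs, degree $k$ costs exponent $2-1/k$, against at least $2k$ for the kernel. For $d=1$ and $p\ge2$, the worst-case exponent over generic datasets lies between $2$ and $5/2$. We have not closed this gap, and beyond the linear phase we prove no upper bound when both $d$ and $p$ exceed one.

## A Proof of Proposition 1

Let $v=y-P_{k-1}y$, which we may assume is nonzero, and let $\Omega$ be a feature map of the kernel. Since $v$ annihilates polynomials of degree less than $k$, Taylor's theorem gives $|\hat{\mathbb E}[v\,\Omega(\varepsilon z)]|=O(\varepsilon^k)$.

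By time $t$ the parameters have moved at most $\sqrt{tL(0)}$. Also $\langle v,\mathcal F\rangle=o(1)$ initially, because $v\perp1$. Hence $\langle v,\mathcal F\rangle=o(1)$ for $t=o(\varepsilon^{-2k})$, and
$$L\ge\frac{\langle v,y-\mathcal F\rangle^2}{2\|v\|^2}=\ell_{k-1}-o(1).\qquad\square$$

## B Proof of Lemma 1 and Theorem 1

For a unit vector $e$, (3) gives
$$\tfrac12\tfrac{d}{dt}|A^\top e|^2=-\hat{\mathbb E}[\chi(e\cdot x)(e\cdot\nabla f)]+O(\eta^3\rho^2),$$
$$\tfrac12\tfrac d{dt}|B_j[e]|^2=-\hat{\mathbb E}\big[\chi\lambda_j(x)(e\cdot x)\langle B_j[e],x^{\otimes (j-1)}\rangle\big].$$
Insert (2) in the first identity. The terms in which the derivative falls on $x^{\otimes j}$ cancel in $\dot D$, leaving
$$\tfrac12e^\top\dot De=-\sum_{j\le k}\hat{\mathbb E}\big[\chi(e\cdot x)(e\cdot\nabla\lambda_j(x))\langle B_j,x^{\otimes j}\rangle\big]+O(\rho s^{k+1}+\eta^3\rho^2).\tag4$$
This identity needs no assumption on the inputs.

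**Estimates up to a stopping time.** Fix $M\ge1$ and consider times at which $\rho\le M\rho_k$. We take $\eta$ small depending on $M$, and the implied constants below do not depend on $M$. By (2) and (3),
$$\mathcal F_i=\sum_{j\le k}(1+O(\sigma^2))G_j(z_i)+O(\eta^3\rho^2+\rho\sigma^{k+1}).$$
The outputs are bounded, the inputs determine degree $k$, and the $G_j$ are homogeneous of different degrees. Their coefficients are therefore bounded, and (b) follows on this time range.

Since $\nabla\lambda_j(x)=O(|x|)$, equation (4) gives
$$|\dot D|\lesssim\sigma^2+\rho\sigma^{k+1}\lesssim M^k\rho^2/T_{k+1}.$$
By (3), $\Gamma-A$ and $H_{>k}$ have speed $O(M^k\rho/T_{k+1})$. Given $\delta>0$, we can thus choose $c=c(M,\delta)$ so that, for $t\le cT_{k+1}$,
$$|D|\le|D(0)|+\delta^2\rho^2,\qquad |\Gamma-A|+|H_{>k}|\le\delta\rho .$$

**The stopping time is not reached.** Consider a time at which $\rho=1+|\theta|$ and $\rho$ exceeds a large constant $C_1(\delta)$. Then $|D|\le2\delta^2\rho^2$ and $B_0=O(1)$. If $\delta$ is small, taking the trace of $D$ shows that $|B_j|\ge c_1\rho$ for some $1\le j\le k$, with $c_1$ independent of $\delta$ and $M$.

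Let $\Pi$ project onto the left singular vectors of $A$ with singular value at least $\delta\rho$. For a unit vector $e\in\ker\Pi$, the definition of $D$ gives $|B_j[e]|^2\le3\delta^2\rho^2$. Hence
$$|B_j-\Pi^{\otimes j}B_j|\le j\sqrt{3d}\,\delta\rho\le c_1\rho/2$$
once $\delta$ is fixed small enough. Since $(AA^\top)^{\otimes j}\succeq(\delta\rho)^{2j}\Pi^{\otimes j}$,
$$|(A^\top)^{\otimes j}B_j|\ge(\delta\rho)^jc_1\rho/2 .$$
The left side is $O(\eta^{-j})$ because $G_j$ is bounded. Thus $\rho\le C_2\rho_j$, with $C_2$ independent of $M$.

Choosing $M>\max(C_1,C_2)$ shows that $\rho$ does not reach $M\rho_k$ before time $cT_{k+1}$. This proves (b), (c) and the first bound in (a). For the second bound, note that $j<k$ gives $\rho\le C_2\rho_{k-1}$, while $j=k$ gives $\rho\le|B_k|/c_1$.

For Theorem 1, apply the lemma with degree $k-1$. Until time $cT_k$, the outputs are within $O(\sigma_{k-1})=O(\varepsilon^{1/k})$ of a polynomial of degree at most $k-1$. $\square$

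## C Proof of Lemma 2

Consider times $t\le t_\delta$ at which $\eta\rho^2\le1$. Then
$$\mathcal F_i=f(0)+O(\eta\rho^2),\qquad \nabla f(x_i)=\lambda_1B_1+O(\eta\rho^2).$$
The equation for $B_0$ gives $\langle\chi,1\rangle=O(V+\sigma^2)$, and so $\hat{\mathbb E}[\chi z]=-m+O(V+\eta\rho^2)$. For $X=(A,B_1)$, equation (3) becomes
$$\dot X=\eta SX+O\big(\eta\rho(V+\eta\rho^2)\big),\qquad S(A,B_1)=\lambda_1(B_1m^\top,Am).$$

The operator $S$ is symmetric with largest eigenvalue $\mu$. The projection $X_+$ of $X(0)$ on the top eigenspace is almost surely nonzero, because $B_1(0)=\nabla f_0(0)/\lambda_1$ is a nondegenerate Gaussian vector independent of $A(0)$. Moreover $B_0=O(1)$, and the other coordinates move by $O(t\sigma^2)=o(\rho)$. Hence $\rho\lesssim1+\max_{t'\le t}|X|$.

Let $w(t)=\max_{t'\le t}e^{-\mu\eta t'}\rho(t')$. Since $\eta\int_0^tV\le\eta\sqrt{tL(0)}=o(1)$, Duhamel's formula gives
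$$\big|e^{-\mu\eta t}X(t)-e^{\eta t(S-\mu)}X(0)\big|\lesssim w\,(o(1)+\delta w^2).$$
For small $\delta$, a continuity argument bounds $w$ by a constant independent of $\delta$. Thus $\eta\rho^2\le C\delta<1$ up to time $t_\delta$. This proves the bound on $\rho$ and the lower bound on $L$.

For $t\in[t_\delta-1/\eta,t_\delta]$ we have $X=e^{\mu\eta t}(X_++O(\delta)+o(1))$. Therefore
$$\langle y-\hat{\mathbb E}y,\mathcal F\rangle=\tfrac\eta2\langle X,SX\rangle+o(1)\ge c'\delta .$$
At some time in this interval $V^2\le\eta L(0)$, and then $\langle\chi,1\rangle=o(1)$. At that time $L\le\ell_0-c'\delta+O(\delta^2)+o(1)$. Monotonicity of $L$ finishes the proof. $\square$

## D Proof of Theorem 2

We bound the gradient from below, deduce bounds on the duration and length of the trajectory, and use the length bound to show that the features must grow.

Almost every dataset has $m\neq0$. Lemma 2 then gives $\delta_0>0$ and a time $t_1=O(\eta^{-1}\log(1/\eta))$ with $L(t_1)\le\ell_0-\delta_0$ and $\rho(t_1)\le\rho_1$. If $N\le2(p-1)$, then $\ell_*\ge\Delta^2/8\ge\ell_0$ and we are done. Otherwise $N\ge p+1$, and we may assume that the inputs affinely span $\mathbb R^p$.

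### D.1 Generic datasets

**Lemma 3.** *Almost every dataset has the following property. Let $a\ne0$, put $\zeta_i=a\cdot z_i$, and let $\chi\in\mathbb R^N$ satisfy $\langle\chi,\chi+y\rangle=0$. Then $\frac12\|\chi\|^2\le\ell_*$ in each of these cases:*

*(i) The vector $\chi$ sums to zero on every level set of $\zeta$.*

*(ii) For some $j\ge1$ and some nonconstant polynomial $Q$ of degree at most $j$,*
$$\chi=Q(\zeta)-y,\qquad \chi\perp1,\zeta,\dots,\zeta^{j+1},\qquad \hat{\mathbb E}[\chi Q'(\zeta)z]=0 .$$

*Proof.* For almost all inputs, the differences $z_i-z_l$ along any forest with $p$ edges are linearly independent, so they cannot all be orthogonal to $a$. Consequently at most $2(p-1)$ indices share their value of $\zeta$ with another index.

In case (i), $\chi$ is supported on those indices and has mean zero. Let $y_c$ be the midpoint of the range of the labels. Then
$$\|\chi\|^2=-\langle\chi,y-y_c\rangle\le\|\chi\|\,\frac\Delta2\sqrt{\frac{2(p-1)}N},$$
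which is the claim.

Case (ii) reduces to (i) if $\zeta$ takes at most $j+2$ values. It also reduces to (i) if $\chi Q'(\zeta)\equiv0$, since $\chi$ is then supported on at most $j-1$ level sets.

It remains to show that the other instances of (ii) occur only on a null set of datasets. Fix $j\le N-3$ and a unit vector $a$, and write $z_i=(\zeta_i,z_i^\perp)$. The polynomial $Q$ is the least-squares fit of $y$ on $\zeta$, so $Q$ and $\chi$ are determined by $(\zeta,y)$.

Given $\zeta$, the condition $\chi\perp\zeta^{j+1}$ is one nontrivial linear equation in $y$. Given $(\zeta,y)$, the condition $\hat{\mathbb E}[\chi Q'(\zeta)z^\perp]=0$ consists of $p-1$ independent linear equations in $z^\perp$. These datasets therefore have codimension at least $p$. The conditions are semialgebraic in $(a,z,y)$, and $a$ ranges over a sphere of dimension $p-1$. The union over $a$ has codimension at least one. $\square$

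### D.2 Limits of slow states

If $|\theta|\le R$ with $R\ge1$, the outputs are within $O(Rs)$ of a constant. Hence $L\le\ell_0-\delta_0$ implies $Rs\gtrsim1$.

**Lemma 4.** *Consider a sequence $\eta\to0$, radii $R\ge1$ with $\eta R\to0$, and states with $|\theta|\le R$, $L\le\ell_0-\delta_0$ and $RV\to0$. Along a subsequence, $\chi\to\chi^*$ and $x_i/s\to\zeta_i=a\cdot z_i$ with $a\ne0$. Moreover:*

*(a) $\langle\chi^*,\chi^*+y\rangle=0$, and $\chi^*\perp\zeta^j$ whenever $V=o(s^j)$.*

*(b) If $Rs^{j+1}\to0$ and $\zeta$ takes more than $j$ values, then $\chi^*=Q(\zeta)-y$ for a nonconstant polynomial $Q$ of degree at most $j$, and $\hat{\mathbb E}[\chi^*Q'(\zeta)z]=0$.*

*Proof.* By (3), $x_i/s=(\eta A/s)z_i+O(\eta^3R^2)$, so compactness gives the subsequence. The inequality $|\langle\chi,\lambda_j(x)x^j\rangle|\le V$ gives the orthogonality relations. In particular $\chi^*\perp1$. Since $\mathcal F_i=f_0(0)+\langle H,\Phi(x_i)\rangle+o(1)$, we get $|\langle\chi,\mathcal F\rangle|\le RV+o(1)$. This proves (a).

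For (b), let $Q_\eta$ be the Taylor polynomial of degree $j$ of $v\mapsto f(sv)$. Then
$$\mathcal F_i=Q_\eta(x_i/s)+o(1),\qquad sf'(x_i)=Q_\eta'(x_i/s)+o(1).$$
Since $\zeta$ takes at least $j+1$ values, $Q_\eta$ converges to a polynomial $Q$. It is nonconstant because $L\le\ell_0-\delta_0$. Multiplying the equation for $\dot A$ by $s/\eta\lesssim R$ gives $\hat{\mathbb E}[\chi\,sf'(x)z]=O(RV)+o(1)$, which tends to zero. $\square$

### D.3 Duration and length

Fix $\delta>0$ and $R\in\{\rho_2,\rho_N\}$. Let $I_R$ be the time interval from $t_1$ until either $|\theta|=R$ or $L\le\ell_*+\delta$. If the latter already holds at $t_1$, there is nothing to prove. On $I_R$ we have $Rs^N\lesssim1$. We claim that
$$V\gtrsim s/R\qquad\text{on }I_R.\tag5$$

Suppose instead that $RV=o(s)$ along a sequence of states. Pass to a subsequence on which $Rs^i$ converges in $[0,\infty]$ for each $i\le N+1$. Let $j\in[1,N]$ be the largest index with a positive limit. Then $Rs^{j+1}\to0$ and $V=o(s^{j+1})$.

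By Lemma 4(a), $\chi^*\perp1,\dots,\zeta^{j+1}$. If $\zeta$ takes at most $j+2$ values, case (i) of Lemma 3 holds. Otherwise Lemma 4(b) gives case (ii). Both contradict $L\ge\ell_*+\delta$, which proves (5).

We now use Yomdin's quantitative Sard theorem (Yomdin and Comte, 2004). Length bounds of the resulting kind for polynomial gradient flows are due to D'Acunto and Kurdyka (2021).

> *Let $\mathcal P$ be a polynomial of degree at most $q$ on $\mathbb R^n$, and let $R,\gamma>0$. The set $\{\mathcal P(v):|v|\le R,\ |\nabla \mathcal P(v)|\le\gamma\}$ is covered by $C(n,q)$ intervals of length $\gamma R$.*

Replace $f$ in the loss by its Taylor polynomial of degree $M$. The result $\mathcal P$ is a polynomial of degree at most $2(M+1)$ in an orthogonal projection of $\theta$ of rank at most $N+M+1$. Since $s\lesssim\eta^{1/(N+1)}$, a large fixed $M$ ensures $|L-\mathcal P|+|\nabla L-\nabla\mathcal P|\le\eta^4$ on $I_R$.

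For $\gamma\ge\eta^3$, the values that $L$ takes on $I_R$ while $V\le\gamma$ therefore have measure $O(\gamma R)$. As $\dot L=-V^2$, the time spent with $\gamma/2<V\le\gamma$ is $O(R/\gamma)$. By (5), $R^{-2}\lesssim V\lesssim1$. Summing over dyadic $\gamma$ gives
$$|I_R|\lesssim R^3,\qquad \int_{I_R}V\,dt\lesssim R\Lambda,\qquad\text{where }\Lambda=\log(1/\eta).\tag6$$

The outputs are within $O(Rs^2+\eta^3R^2)$ of an affine function of $z$. So once $L\le\ell_1-\delta_1$ for a fixed $\delta_1>0$, we have $s\gtrsim R^{-1/2}$ and $V\gtrsim R^{-3/2}$. The same sum gives
$$\big|\{t\in I_R:L\le\ell_1-\delta_1\}\big|\lesssim R^{5/2}.\tag7$$

### D.4 The features grow with the parameters

We show that
$$s\asymp\eta|\theta|\quad\text{and}\quad|A|\asymp|\theta|\qquad\text{at all times in }I_R\text{ with }|\theta|\ge R/\Lambda^2.\tag8$$
Lemma 1 does not apply, because the times are too long and the inputs need not determine the relevant degrees. We instead estimate (4) directly, with $k=N+1$.

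By (5), $s^{N+1}\lesssim s/R\lesssim V$. Matching the Taylor polynomial of a smooth function $h$ with a combination of the functions $\lambda_j(x)x^j$, $j\le N$, therefore gives
$$|\langle\chi,h(x)\rangle|\lesssim\|h\|_{C^{N+1}[-1,1]}\,V.\tag9$$

Next we use Newton interpolation with the Leja ordering. Put $\omega_0=1$. Given $\omega_n$, let $v_n$ maximize $|\omega_n|$ among $x_1,\dots,x_N$, and put $\omega_{n+1}(x)=(x-v_n)\omega_n(x)$. Repeated nodes are allowed. Let $c_n=f[v_0,\dots,v_n]$ be the divided differences, for $n\le N+1$.

Newton's formula reads $f(v_n)=\sum_{l\le n}c_l\omega_l(v_n)$. Since the outputs are bounded, induction gives
$$\max_i|c_n\omega_n(x_i)|=O(1).$$
Also $c_n=f^{(n)}(0)/n!+O(Rs)$. By (2), each $B_j$ is thus a fixed linear combination of $c_0,\dots,c_j$, up to an error $O(Rs)$.

The $j$th term of (4) is $B_j\langle\chi,x^{j+1}\lambda_j'(x)\rangle$. By (9), the error $O(Rs)$ in $B_j$ contributes $O(RsV)$. Since $\lambda_j'(0)=0$, the other contributions have the form $c_n\langle\chi,x^{n+2}h(x)\rangle$ with $h$ fixed and smooth. We split them as
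$$\langle\chi,c_n\omega_n(x)\,x^2h(x)\rangle+c_n\langle\chi,(x^n-\omega_n(x))\,x^2h(x)\rangle .$$
The first term is $O(s^2)$. The coefficients of $x^n-\omega_n$ are $O(s)$, so the second is $O(RsV)$ by (9). Using $Rs^{N+2}\lesssim s^2\lesssim RsV$ and $s\lesssim\eta R$, we obtain
$$|\dot D|\lesssim\eta R^2V+\eta^3R^2 .$$

Integrating with (6) gives $|D|\lesssim\rho_1^2+R^2\big(\eta R\Lambda+(\eta R)^3\big)$. Similarly $|\dot H_{>N+1}|\lesssim s^{N+2}\lesssim sV$, so
$$|H_{>N+1}|+|\Gamma-A|\lesssim\rho_1+R\big(\eta R\Lambda+(\eta R)^3\big).$$
Finally $|B_0|\lesssim1+Rs$. Both $\eta R$ and $\rho_1/R$ are positive powers of $\eta$. Hence $|\theta|\lesssim|A|+R\eta^c$ for some $c>0$. Since the inputs span $\mathbb R^p$, this proves (8).

### D.5 Completing the proof

If $|\theta|$ crosses an interval $[R',\Lambda R']$, then at some time during the crossing
$$|\theta|V\le L(0)/\log\Lambda\longrightarrow0.\tag{10}$$
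Indeed, $\int V^2dt\le L(0)$, while $\int V/|\theta|\,dt\ge\log\Lambda$ over the crossing.

**First take $R=\rho_2$.** By (6), $|I_R|=O(\eta^{-2})$. We show that if $I_R$ ends with $L>\ell_*+\delta$, then it ends with $L\le\ell_1-\delta_1$ for a fixed $\delta_1>0$.

In this case $|\theta|$ reaches $R$. Apply (10) to the first crossing of $[R/\Lambda^2,R/\Lambda]$. At the resulting states $|\theta|s^2\to0$. Lemma 4, with radius $|\theta|$ and $j=1$, shows that the limiting output is affine and that its residual is orthogonal to $1$ and $z$. The limiting output is therefore $P_1y$. From then on $L\le\ell_1+o(1)$, and we may assume $\ell_1>\ell_*$.

Let $a_1\neq0$ be the gradient of $P_1y$. Lemma 3(ii) with $j=1$ shows that
$$\langle y-P_1y,(a_1\cdot z)^2\rangle\ne0 .$$

Now consider a later crossing of $[\gamma R/2,\gamma R]$, with $\gamma$ small and fixed. The outputs are within $O(\gamma^3)+o(1)$ of an affine function of $Az$. Because $L\le\ell_1+o(1)$, that function is within $O(\gamma^{3/2})+o(1)$ of $P_1y$. Thus $\chi$ is close to $P_1y-y$, and the direction of $A$ is close to that of $\pm a_1$. By (8),
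$$V\ge|\langle\chi,\lambda_2(x)x^2\rangle|\gtrsim\eta^2|\theta|^2 .$$
The crossing has length at least $\gamma R/2$, so it lowers the loss by at least $c\gamma^3$. This gives $\delta_1$.

**Now take $R=\rho_N$.** By the previous step and (7), $I_R$ ends by time
$$O(\eta^{-2})+O(\rho_N^{5/2})=o(\eta^{-5/2}).$$
Suppose that, along a sequence $\eta\to0$, it ends with $L>\ell_*+\delta$. Apply (10) to a crossing of $[R/\Lambda,R]$. By (8), the resulting states satisfy
$$|\theta|s^{N-1}\gtrsim\sigma_N^{-1}\Lambda^{-N}\to\infty,$$
so $V=o(s^{N-1})$. Lemma 4(a), with radius $|\theta|$, gives $\chi^*\perp1,\dots,\zeta^{N-1}$. This is case (i) of Lemma 3, a contradiction.

Hence $L(\varepsilon^{-5/2})\le\ell_*+\delta$ for all small $\varepsilon$. Since $\delta$ was arbitrary, the theorem follows. $\square$

## E Proof of Theorem 3

Here $A\in\mathbb R^d$. Write $A=\alpha e$ with $\alpha=|A|$.

### E.1 A drop that has begun finishes quickly

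Suppose $L(t_0)\le\ell_{k-1}-\delta$ for a fixed $\delta>0$. We claim that, for $t_0<t\le cT_{k+1}$,
$$L(t)\le\ell_k+C\Big(\frac{\rho_k^2}{t-t_0}+\sigma_k\Big).\tag{11}$$

After $t_0$, Lemma 1(b) forces the coefficient of $G_k$ to be bounded away from zero. Since $|B_k|\lesssim\rho_k$, this gives $\alpha\gtrsim\rho_k$. For $j\le k$, (3) yields
$$V\ge|\langle\dot B_j,e^{\otimes j}\rangle|=|\lambda_j|(\eta\alpha)^j\,\big|\langle\chi,z^j\rangle+O(\sigma_k^2)\big| .$$
Thus $\|P_k\chi\|\lesssim\rho_kV+\sigma_k^2$, and Lemma 1(b) gives $L\le\ell_k+C(\rho_k^2V^2+\sigma_k)$. At some time in $[t_0,t]$ we have $V^2\le L(0)/(t-t_0)$. Monotonicity of $L$ proves (11).

Lemma 2 and (11) prove the theorem for $k=1$. Now let $k\ge2$. By induction, $L\le\ell_{k-2}-\delta$ at some time $o(T_k)$. Applying (11) with degree $k-1$ gives, for every small fixed $\vartheta>0$,
$$L(\vartheta T_k)\le\ell_{k-1}+C_\vartheta\sigma_{k-1}.\tag{12}$$

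### E.2 Equations on the plateau

Consider times $\vartheta T_k\le t\le(\tau_k+1)T_k$. These are $o(T_{k+1})$, so Lemma 1 applies with degree $k$ and gives $D=o(\rho^2)$. For a unit vector $e'\perp e$ we have $|B_j[e']|^2\le|D|$. With $\beta_j=\langle B_j,e^{\otimes j}\rangle$, it follows that for $1\le j\le k$,
$$B_j=\beta_je^{\otimes j}+o(\rho),\qquad \alpha^2=\sum_{j=1}^kj\beta_j^2+o(\rho^2),\qquad G_j=\lambda_j(\eta\alpha)^j\beta_jz^j.\tag{13}$$

Put $\nu=(\rho/\rho_k)^{(k+1)/2}$, so that $G_k=O(\nu^2)$. By (12), the polynomial $\sum_{j<k}G_j$ is within $O(\nu)+o(1)$ of $P_{k-1}y$. The leading coefficient of $P_{k-1}y$ is $q=m_{k-1}/\|\pi_{k-1}\|^2$, and $\langle y-P_{k-1}y,z^k\rangle=m_k$. Therefore
$$\begin{aligned}\lambda_{k-1}(\eta\alpha)^{k-1}\beta_{k-1}&=q+O(\nu)+o(1),\\ \dot B_k&=\lambda_km_k(\eta\alpha)^ke^{\otimes k}+(O(\nu)+o(1))\sigma^k.\end{aligned}\tag{14}$$

### E.3 The length of the plateau

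Fix $M\ge1$. Let $t_M$ be the first time at which $|B_k|=M\rho_{k-1}$, or $(\tau_k+1)T_k$ if that is earlier. Up to $t_M$, Lemma 1 gives
$$\rho\lesssim\rho_{k-1},\qquad\nu=o(1),\qquad L\ge\ell_{k-1}-O(\sigma_{k-1}),$$
with constants depending on $M$. For $t\ge\vartheta T_k$, (14) gives $\alpha\gtrsim\rho_{k-1}$. Boundedness of $G_j$ then gives $\beta_j=o(\rho_{k-1})$ for $j\le k-2$.

Rescale by setting $\tau=t/T_k$, $\hat A=A/\rho_{k-1}$ and $\hat B=B_k/\rho_{k-1}$. By (3), $\hat B$ is uniformly Lipschitz and $\hat B(0)\to0$. By (12) and the lower bound on $L$,
$$\int_\vartheta^{t_M/T_k}|\hat A'|^2d\tau\le\frac{T_k}{\rho_{k-1}^2}\int_{\vartheta T_k}^{t_M}V^2dt=O(1).$$

By Arzelà–Ascoli, every sequence $\eta\to0$ has a subsequence on which $t_M/T_k\to\bar\tau>0$, $\hat B$ converges uniformly, and $\hat A$ converges uniformly away from $\tau=0$. In the limit, $\hat A=\hat\alpha e$ is continuous and nonzero on $(0,\bar\tau]$. Equations (13) and (14) become
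$$\hat B=\hat\beta e^{\otimes k},\qquad \hat B'=\lambda_km_k\hat\alpha^ke^{\otimes k},\qquad \hat\alpha^2=\alpha_0^{2k}\hat\alpha^{2-2k}+k\hat\beta^2,\tag{15}$$
where $\alpha_0^k=\sqrt{k-1}\,|q/\lambda_{k-1}|$.

Let $b=|\hat\beta|$. On each component of $\{b>0\}$ we have $b'=\pm|\lambda_km_k|\hat\alpha^k$ with a constant sign. Since $b$ vanishes at the left endpoint, the sign is positive and the component extends to $\bar\tau$. Also $\hat B$ cannot vanish on an interval, because $\hat B'\ne0$. Hence $b'=|\lambda_km_k|\hat\alpha^k$ and $\lambda_km_k\hat\beta>0$ on all of $(0,\bar\tau]$.

The last equation in (15) says that $b=k^{-1/2}\hat\alpha\sqrt{1-(\alpha_0/\hat\alpha)^{2k}}$, which determines $\hat\alpha$ as an increasing function of $b$. The time to reach a given $b$ is therefore
$$\tau(b)=\frac1{|\lambda_km_k|}\int_0^b\hat\alpha^{-k}\,db .$$
Integrating by parts and substituting $v=(\alpha_0/\hat\alpha)^{2k}$ gives
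$$\tau(\infty)=\frac{\alpha_0^{1-k}}{2\sqrt k\,|\lambda_km_k|}\int_0^1v^{\frac{k-1}{2k}-1}(1-v)^{1/2}dv=\tau_k .$$

In particular $\bar\tau<\tau_k$, so for small $\eta$ the time $t_M$ is determined by $|B_k|=M\rho_{k-1}$. Thus $t_M/T_k\to\tau(M)$. Since $L(t_M)=\ell_{k-1}+o(1)$ and $M$ is arbitrary,
$$\liminf_{\eta\to0} t(\ell)/T_k\ge\tau_k .$$

### E.4 The end of the plateau

We claim that there are $\delta_1,c_1>0$, independent of $M$, such that for small $\eta$
$$\tfrac d{dt}|B_k|\ge c_1\eta^k|B_k|^k\tag{16}$$
from time $t_M$ until $|B_k|=\delta_1\rho_k$ or $t=(\tau_k+1)T_k$.

As long as $|B_k|$ has been nondecreasing since $t_M$, Lemma 1(a) gives $\rho\lesssim|B_k|$, with a constant independent of $M$. By (13), $\alpha\ge|B_k|$ and $|\beta_k|=(1-o(1))|B_k|$. So $\beta_k$ keeps the sign of $\lambda_km_k$. Moreover $\nu\lesssim\delta_1^{(k+1)/2}$. For small $\delta_1$, (14) now gives (16), and a continuity argument proves the claim.

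By (16), for large $M$ the value $\delta_1\rho_k$ is reached within an additional time $CM^{1-k}T_k$. During this time the loss falls by at least
$$\int\Big(\tfrac d{dt}|B_k|\Big)^2dt\ge c_1\eta^k\int_{M\rho_{k-1}}^{\delta_1\rho_k}b^k\,db=\frac{c_1\delta_1^{k+1}}{k+1}-o(1).$$

The loss is now a fixed amount below $\ell_{k-1}$, so (11) applies. Since $\rho_k^2=o(T_k)$ for $k\ge2$, the loss reaches $\ell_k+o(1)$ in a further time $o(T_k)$. Letting $M\to\infty$ gives $\limsup_{\eta\to0} t(\ell)/T_k\le\tau_k$, which completes the induction. $\square$
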